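# On the existence and length of observer forms for hyperbolic PDEs with singular coupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hyperbolic observer canonical form (HOCF) is studied for two counter-propagating transport equations whose couplings are continuous except at the unmeasured boundary. The measured boundary is assumed to be reflecting, and transformations are isomorphisms of the $L^2$ state space. If a coupling is not integrable, the transport part of every HOCF is at least twice as long as the round-trip time, for any local boundary dynamics. This bound is attained. For finite-dimensional boundary dynamics, a HOCF exists if and only if the couplings are integrable and the boundary system is an observable ODE with nonzero feedthrough. In particular, the unloaded heavy chain has no HOCF. A class of tapered strings shows that the obstruction occurs even when the observability map is an isomorphism.

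## I. Introduction

In suitable coordinates, an observable finite-dimensional single-output system is a chain of integrators with output injection [1]. Russell [2] obtained canonical forms for hyperbolic systems by relating them to neutral functional differential equations (FDEs). His results were extended in [3], [4].

The HOCF goes back to [5], and its relation to backstepping designs such as [6] is explained in [7]. Mayer and Woittennek [8] recently constructed it for two coupled transport equations attached to an observable ODE. They assume continuous couplings and a nonzero reflection at the ODE, and announce without proof that the transformation extends to the whole state space. Controller forms with several inputs are treated in [9]. These works provide sufficient conditions.

The couplings become unbounded when the impedance degenerates at the unmeasured end, as it does for a hanging chain. Degenerate systems can still be exactly observable and admit spectral assignment [10], [11], which leaves open whether they have a HOCF. The closest results come from inverse spectral theory. Krein described such couplings by a convolution kernel, the accelerant (see [12]), and Mykytyuk and Puyda [13] showed that integrable accelerants correspond to integrable couplings. Rougher lossless systems are studied in [14].

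The present work determines how far the construction of [8] extends at the unmeasured boundary. When the measured boundary reflects and the boundary dynamics are finite-dimensional, continuity of the couplings can be weakened to integrability, and nothing further is possible. This follows from a sharp lower bound on the length of the HOCF, which also covers infinite-dimensional boundary dynamics. The main observation is that a short HOCF imposes its FDE on the accelerant and thereby controls it up to the singular end. The extension announced in [8] is proved along the way.

Section III describes the HOCF through its outputs. Section IV contains the main results and their proofs. Strings and the heavy chain are discussed in Section V, and Section VI lists open cases.

## II. Preliminaries & Notation

A *system* is a strongly continuous semigroup $S(t)$ on a real Hilbert space $\mathcal H$ with an admissible scalar output. Its output map $\Psi:\mathcal H\to L^2_{\rm loc}([0,\infty))$ is therefore continuous and intertwines $S(t)$ with the left shift. As in [8], the input is set to zero.

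The variation of a measure $\alpha$ is $|\alpha|$, and $\delta_0$ is the Dirac measure. Integration from $0$ to $t$ is denoted by $\mathcal J$, and $\hat y$ is the Laplace transform of $y$. The Hardy space of the right half-plane is $\mathbb H^2$. The relation $f\asymp g$ means that $f/g$ lies between two positive constants.

## III. General aspects

### A. The HOCF

The HOCF of *order* $N\ge0$ and *length* $L>0$ is the system on $\mathbb R^N\times L^2(0,L)$ given by

$$
\begin{aligned}
\dot\eta_i&=\eta_{i-1}-a_{i-1}y,\qquad i=1,\dots,N,\quad \eta_0=0,\\
\partial_t\eta_{N+1}+\partial_\tau\eta_{N+1}&=-\alpha y,\qquad \eta_{N+1}(0,t)=\eta_N(t),\quad y(t)=\eta_{N+1}(L,t).
\end{aligned}\tag{1}
$$

Here $a_i\in\mathbb R$, and $\alpha$ is a finite measure on $[0,L)$, namely the Stieltjes measure of the BV function in [8]. An atom at $0$ acts immediately behind the inflow.

A system *has a HOCF* if a bounded, boundedly invertible linear map carries its trajectories to those of some system (1) and preserves the output.

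### B. Output trajectories

The method of characteristics gives

$$\eta_{N+1}(\tau,t)=y(t+L-\tau)+\int_{[\tau,L)}y(t+\vartheta-\tau)\,d\alpha(\vartheta).\tag{2}$$

Eliminating the integrators leads to the FDE of [8],

$$\frac{d^N}{dt^N}\Big[y(t+L)+\int y(t+\tau)\,d\alpha(\tau)\Big]+\sum_{i<N}a_iy^{(i)}(t)=0.\tag{3}$$

Let $\mathfrak B\subset L^2_{\rm loc}([0,\infty))$ be the space of its distributional solutions on $t>0$.

**Lemma 1.**

(a) A system has the HOCF (1) if and only if its output map is injective with range $\mathfrak B$.

(b) The restriction $\mathfrak B\to L^2(0,L)$ is onto, and its kernel has dimension $N$.

(c) Suppose that $\|y\|_{L^2(0,\epsilon)}\le C\|\eta(\epsilon)\|$ for all trajectories of (1) and all small $\epsilon$, with $C$ fixed. Then $\alpha(\{0\})\ne0$, and the semigroup extends to a group.

*Proof.* (a) Formula (2) and the relations $\eta_{i-1}=\dot\eta_i+a_{i-1}y$ recover a trajectory from its output. They also produce a trajectory from every $y\in\mathfrak B$. Hence the output map $\Psi_\eta$ of (1) is a bijection onto $\mathfrak B$. If $\Psi$ is one as well, then $\Psi_\eta^{-1}\Psi$ intertwines the semigroups and is an isomorphism by the closed graph theorem. The converse is immediate.

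(b) Equation (3) is equivalent to

$$y(t+L)+\int y(t+\tau)\,d\alpha(\tau)+\sum_{i<N}a_i\mathcal J^{N-i}y(t)=p(t)\tag{4}$$

with a polynomial $p$ of degree less than $N$. Since $|\alpha|((L-\delta,L))\to0$ as $\delta\to0$, a stepwise contraction gives exactly one solution for each $p$ and each $y|_{(0,L)}$.

(c) Let $\varphi\in L^2(0,L)$ be supported in $[0,\epsilon]$. Start the integrators at zero, and define $\eta_{N+1}(\bullet,0)$ by (2) with $\varphi$ in place of $y$. Then $y=\varphi$ on $(0,L)$, so $\eta_{N+1}(\tau,\epsilon)=0$ for $\tau>\epsilon$. For $\tau<\epsilon$,

$$\eta_{N+1}(\tau,\epsilon)=\eta_N(\epsilon-\tau)-\int_{[0,\tau)}\varphi(\epsilon-\tau+\vartheta)\,d\alpha(\vartheta).$$

Thus $\|\eta(\epsilon)\|\le\big(|\alpha|([0,\epsilon])+O(\sqrt\epsilon)\big)\|\varphi\|$, which forces $\alpha(\{0\})\ne0$. Equation (4) is then uniquely solvable backward, again by contraction, so the semigroup is invertible. ∎

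## IV. Observer forms for singular couplings

### A. System class and main results

For $0<z\le1$, consider

$$
\begin{aligned}
\partial_zx^--\sigma^-\partial_tx^-&=\mu^-x^+,&\qquad x^-(1,t)&=q_1x^+(1,t),\\
\partial_zx^++\sigma^+\partial_tx^+&=\mu^+x^-,& y(t)&=x^+(1,t).
\end{aligned}\tag{5}
$$

The functions $\sigma^\pm$ are continuous and positive on $[0,1]$. The couplings $\mu^\pm$ are continuous on $(0,1]$, with no restriction at $z=0$. A *solution* of (5) is an $L^2$ solution along characteristics on every strip $z_0\le z\le1$ with $z_0>0$. Put

$$\gamma^\pm(z)=\int_z^1\sigma^\pm(\zeta)\,d\zeta,\qquad \tau^\pm=\gamma^\pm(0),\qquad \hat\tau=\tau^-+\tau^+.$$

Traces at $z=0$ need not exist, so the boundary dynamics are specified only through their locality.

**Definition.** A *terminated line* is a system with state $(x,\xi)\in L^2(0,1)^2\times\mathcal E$, where $\mathcal E$ is any Hilbert space, such that:

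- **(T1)** Along every trajectory, $x$ and $y$ solve (5).
- **(T2)** If $x$ solves (5) on a compact time interval and vanishes for $z\le z_0$, for some $z_0>0$, then $(x,0)$ is a trajectory.

These conditions say that the boundary system interacts with the line only at $z=0$. They cover the termination used in [8],

$$\dot\xi=\mathbf F\xi+\boldsymbol g\,x^-(0,t),\qquad x^+(0,t)=\boldsymbol c_0^\intercal\xi+q_0x^-(0,t),\tag{6}$$

as well as the natural boundary conditions of degenerate strings.

**Theorem 1.** Let $q_1\ne0$, and let a terminated line have a HOCF of order $N$ and length $L$.

(a) Then $L\ge\hat\tau$. If $\dim\mathcal E=n<\infty$, then $L=\hat\tau$ and $N=n$.

(b) If $\mu^-$ or $\mu^+$ is not integrable, then $L\ge2\hat\tau$.

**Theorem 2.** Let $q_1\ne0$ and $\mathcal E=\mathbb R^n$, $n\ge0$. A terminated line has a HOCF if and only if $\mu^\pm\in L^1(0,1)$ and its termination is of the form (6) with $(\mathbf F,\boldsymbol c_0^\intercal)$ observable and $q_0\ne0$. These conditions are also sufficient when $q_1=0$.

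**Theorem 3.** Let $\sigma^\pm=1$, so that $\hat\tau=2$.

(a) There is a terminated line with $q_1=1$ and $\mu^-=\mu^+\notin L^1$ that has a HOCF of length $2\hat\tau$.

(b) There is a terminated line with $q_1=0$, $\mathcal E=\{0\}$ and $\mu^+\notin L^1$ that has a HOCF of length $\hat\tau$.

Thus the factor two is optimal, and the hypothesis $q_1\ne0$ cannot be removed.

### B. Parametrization by the output

Introduce $r=\gamma^-(z)+\gamma^+(z)\in[0,\hat\tau)$ and

$$\nu^\pm(r)=\frac{\mu^\pm(z)}{\sigma^-(z)+\sigma^+(z)},\qquad w^\pm(r,t)=x^\pm(z,t+\gamma^-(z)).$$

Then $\|\nu^\pm\|_{L^1}=\|\mu^\pm\|_{L^1}$, and (5) becomes

$$\partial_rw^-=-\nu^-w^+,\qquad(\partial_r-\partial_t)w^+=-\nu^+w^-,\qquad w(0,\bullet)=(q_1y,\,y).\tag{7}$$

As in [8], the unique solution is

$$
\begin{aligned}
w^-[y](r,t)&=q_1y(t)+\int_0^rk^-(r,\tau)y(t+\tau)\,d\tau,\\
w^+[y](r,t)&=y(t+r)+\int_0^rk^+(r,\tau)y(t+\tau)\,d\tau.
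\end{aligned}\tag{8}
$$

The kernels are continuous on $0\le\tau\le r<\hat\tau$ and are determined by

$$
\begin{aligned}
k^-(r,\tau)&=-\nu^-(\tau)-\int_\tau^r\nu^-(\lambda)k^+(\lambda,\tau)\,d\lambda,\\
k^+(r,r-\tau)&=-q_1\nu^+(\tau)-\int_\tau^r\nu^+(\lambda)k^-(\lambda,\lambda-\tau)\,d\lambda.
\end{aligned}\tag{9}
$$

Let $M=\sup_{r<\hat\tau}\sum_\pm\|k^\pm(r,\bullet)\|_{L^1(0,r)}$. By Gronwall's inequality, $M<\infty$ if $\nu^\pm\in L^1$. Taking absolute values in (9) and extending the integrals to $r_1\le\hat\tau$ gives majorants $G^\pm$ such that, for $r<r_1$,

$$
\begin{gathered}
|k^-(r,\tau)|\le G^-(\tau),\qquad|k^+(r,r-\tau)|\le G^+(\tau),\\
\|G^\pm\|_{L^1(0,r_1)}\le(1+|q_1|+M)\,\|\nu^\pm\|_{L^1(0,r_1)}.
\end{gathered}\tag{10}
$$

Put $I_z=(-\gamma^-(z),\gamma^+(z))$ and $I=I_0$. For $y\in L^2_{\rm loc}(I)$, define $(Uy)(z)=w[y](r,-\gamma^-(z))$. Every solution of (5) satisfies

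$$x(z,t)=\big(Uy(t+\bullet)\big)(z)\tag{11}$$

wherever its time interval contains $t+I_z$.

For $q_1\ne0$, define the accelerant $h$ on $(-\hat\tau,\hat\tau)$ by the Volterra equations

$$
\begin{aligned}
q_1h(-r)+\int_0^rk^-(r,\tau)h(\tau-r)\,d\tau&=\nu^-(r),\\
h(r)+\int_0^rk^+(r,\tau)h(\tau)\,d\tau&=q_1\nu^+(r).
\end{aligned}\tag{12}
$$

It is continuous apart from a possible jump at $0$. Set $\rho=\delta_0+h$ and $Pu=(\rho*u)|_I$. The next lemma is Krein's triangular factorization (cf. [12], [13]), adapted to unequal speeds.

**Lemma 2.** Let $q_1\ne0$ and $0<z_0<1$.

(a) $U$ induces an isomorphism $L^2(I_{z_0})\to L^2(z_0,1)^2$. Its inverse is bounded uniformly for $z_0\ge1/2$.

(b) For $0<\tau<r<\hat\tau$,

$$
\begin{aligned}
k^-(r,\tau)+\int_0^rh(\vartheta-\tau)k^-(r,\vartheta)\,d\vartheta&=-q_1h(-\tau),\\
k^+(r,\tau)+\int_0^rh(\vartheta-\tau)k^+(r,\vartheta)\,d\vartheta&=-h(r-\tau).
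\end{aligned}\tag{13}
$$

(c) $UP$ maps the $L^2$ functions supported in $\bar I_{z_0}$ bijectively onto those supported in $[z_0,1]$.

*Proof.* (a) By (8), $(Uy)(z)$ equals $\big(q_1y(-\gamma^-(z)),\,y(\gamma^+(z))\big)$ plus an integral over $I_z$. This is a Volterra operator of the second kind whose kernel is bounded for $z\ge z_0$.

(b) Let $e^\pm(r,\tau)=k^\pm(r,\tau)+w^\pm[h](r,-\tau)$. By (9) and (12), $e^-(r,r)=e^+(r,0)=0$. Integrating (7) and using (9) gives

$$e^-(r,\tau)=-\int_\tau^r\nu^-(\lambda)e^+(\lambda,\tau)\,d\lambda,\qquad e^+(r,r-\tau)=-\int_\tau^r\nu^+(\lambda)e^-(\lambda,\lambda-\tau)\,d\lambda.$$

Gronwall's inequality yields $e^\pm=0$, which is (13).

(c) In $Uu+U(h*u)$, the integrals over $I_z$ cancel because $e^\pm=0$. What remains is

$$(UPu)(z)=\begin{pmatrix}q_1u(-\gamma^-(z))\\u(\gamma^+(z))\end{pmatrix}+\int_{I\setminus I_z}w[h]\big(r,-\gamma^-(z)-t\big)\,u(t)\,dt.\tag{14}$$

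For $u$ supported in $\bar I_{z_0}$, this vanishes when $z<z_0$. For $z\ge z_0$, it is a Volterra operator of the second kind with bounded kernel, now in the opposite direction. ∎

### C. The lower bound

*Proof of Theorem 1.*

**Step 1: Reversibility.** Apply (11) at time $\epsilon$ on $(z_0,1)$, where $\gamma^-(z_0)=\epsilon$. Lemma 2(a) gives $\|y\|_{L^2(0,\epsilon)}\le C\|x(\bullet,\epsilon)\|$, with $C$ independent of small $\epsilon$. By Lemma 1(c), $\alpha(\{0\})\ne0$ and all trajectories extend to $t\in\mathbb R$. Hence (3) and (11) hold for all times.

**Step 2: Part (a).** By (11) and Lemma 2(a), the restriction of an output to $I_z$ is an arbitrary $L^2$ function for each $z>0$. Lemma 1(b) therefore implies $L\ge|I_z|$, and so $L\ge\hat\tau$.

Moreover, the outputs vanishing on $I$ are exactly those of the states $(0,\xi)$. If these form a space of finite dimension $n$, Lemma 1(b) gives $L=\hat\tau$ and $N=n$.

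For part (b), assume $\hat\tau\le L<2\hat\tau$. It has to be shown that $\nu^\pm\in L^1$.

**Step 3: The measure $\rho$ solves the FDE.** Let $u\in C_c^\infty(-\epsilon,\epsilon)$. For $-\tau^++\epsilon<t<\tau^--\epsilon$, the function $u(t+\bullet)$ has compact support in $I$. By Lemma 2(c),

$$x(\bullet,t)=U(\rho*u)(t+\bullet)=UPu(t+\bullet)$$

is a solution of (5) that vanishes near $z=0$. By (T2), $(x,0)$ is part of a trajectory. By (11), the output of this trajectory equals $\rho*u$ on each $t+I$, and hence on $(-\hat\tau+\epsilon,\hat\tau-\epsilon)$.

Letting $u\to\delta_0$ shows that $\rho$ solves (3) on $J=(-\hat\tau,\hat\tau-L)$. This interval is nonempty precisely because $L<2\hat\tau$. Integrating $N$ times gives an identity of measures on $J$,

$$\rho(\bullet+L)+\int\rho(\bullet+\tau)\,d\alpha(\tau)=f,\qquad|f(t)|\le C\big(1+|\rho|([t,0])\big).\tag{15}$$

**Step 4: The accelerant is integrable.** For $0<\epsilon<\delta<\hat\tau-L/2$, put

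$$K=[-\hat\tau+\delta,\hat\tau-\delta],\qquad B_+=(\hat\tau-\delta,\hat\tau-\epsilon),\qquad B_-=-B_+.$$

For $0\le\tau\le L$, the set $B_\pm\mp\tau$ lies in $B_\pm\cup K$, and it lies in $K$ when $\tau\ge\delta$. Taking variations in (15) over $B_+-L$ and over $B_-$ therefore gives

$$
\begin{aligned}
|\rho|(B_+)&\le C_\delta+|\alpha|((L-\delta,L))\,|\rho|(B_+),\\
|\alpha(\{0\})|\,|\rho|(B_-)&\le C_\delta+\big(|\alpha|((0,\delta))+C\delta\big)\,|\rho|(B_-).
\end{aligned}
$$

Here $C_\delta$ depends on $|\rho|(K)<\infty$ but not on $\epsilon$. For small $\delta$, the last terms can be absorbed on the left. Letting $\epsilon\to0$ gives $h\in L^1(-\hat\tau,\hat\tau)$.

**Step 5: The operator $P$ is invertible.** The map $(x,\xi)\mapsto y|_I$ is continuous, and it is onto $L^2(I)$ since $L\ge\hat\tau$. States with $x$ vanishing near $z=0$ are dense. For such a state, Lemma 2(c) gives $Uy=x=UPu$ for some $u$, so $y|_I=Pu$.

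Thus $P$ has dense range in $L^2(I)$, and hence in $L^1(I)$. By Step 4, $P-\mathrm{id}$ is compact on $L^1(I)$. The Fredholm alternative shows that $P$ is invertible there.

**Step 6: The couplings are integrable.** This step is a finite-section argument in the manner of Baxter [15]; compare also [13]. Let $\omega(\delta)$ be the supremum of $\int|h|$ over intervals of length $\delta$, so that $\omega(\delta)\to0$ as $\delta\to0$. On $L^1(0,\hat\tau)$, let $H$ be the operator with kernel $h(\vartheta-\tau)$, and let $\Pi_r$ be multiplication by the indicator of $(0,r)$.

The substitution $t=\tau^+-\tau$ turns $\mathrm{id}+H$ into $P$, and $\|H-\Pi_rH\|\le\omega(\hat\tau-r)$. Hence $\mathrm{id}+\Pi_rH$ is uniformly invertible for $r$ near $\hat\tau$. Applied to (13), this gives $M<\infty$.

Now insert (10) into (12) and integrate over $(r_0,r_1)$, where $r_1<\hat\tau$:

$$\int_{r_0}^{r_1}|\nu^\pm|\le C\|h\|_{L^1}+C\,\omega(\hat\tau-r_0)\int_0^{r_1}|\nu^\pm|.$$

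The constant depends only on $M$ and $q_1$. Choose $r_0$ with $C\omega(\hat\tau-r_0)\le1/2$ and let $r_1\to\hat\tau$. It follows that $\nu^\pm\in L^1$. ∎

### D. Finite-dimensional boundary dynamics

For $\mu^\pm\in L^1$, the problem (5), (6) is well posed by the usual fixed-point argument. On a short time interval, each characteristic is reflected at most once and the integrals of $|\mu^\pm|$ along it are small. The characteristic equations are then a contraction in the norm $\sup_z\|x(z,\bullet)\|_{L^2}+\sup_t|\xi(t)|$. Minkowski's inequality bounds $\|x(\bullet,t)\|_{L^2}$ in terms of this norm and the initial data.

*Proof of Theorem 2.*

**Sufficiency.** By (9) and (10), formula (8) extends to $r=\hat\tau$ with integrable kernels. By (10) and Young's inequality, $U$ maps $L^2(I)$ into $L^2(0,1)^2$.

Eliminating $\xi$ from (6) gives $p(\frac d{dt})x^+(0,\bullet)=q(\frac d{dt})x^-(0,\bullet)$, where $p$ is monic of degree $n$ and $\deg q\le n$. Insert (8). For a finite measure $\beta$ on $[0,\hat\tau]$,

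$$\int y(t+\tau)\,d\beta(\tau)=\beta([0,\hat\tau])\,y(t)+\frac d{dt}\int_0^{\hat\tau}\beta((\tau,\hat\tau])\,y(t+\tau)\,d\tau.$$

Applying this repeatedly to the terms of order below $n$, as in [8], produces an equation (3) with $N=n$ and $L=\hat\tau$. Thus $\Psi\mathcal H\subset\mathfrak B$.

Next, the map from the initial state to $\big(y|_{(0,\hat\tau)},\,\xi(\tau^-)\big)$ is a bijection onto $L^2(0,\hat\tau)\times\mathbb R^n$. Indeed, given $(\bar y,\bar\xi)$, equation (11) prescribes $x(\bullet,\tau^-)$. Solve backward on $[0,\tau^-]$ with

$$x^+(1,t)=\bar y(t),\qquad x^-(0,t)=\big(x^+(0,t)-\boldsymbol c_0^\intercal\xi(t)\big)/q_0,$$

and solve (5), (6) forward from $\tau^-$. By local uniqueness, the result agrees with the solution (8) generated by $\bar y$ on the triangle $\gamma^-(z)\le t\le\hat\tau-\gamma^+(z)$. It therefore satisfies the boundary condition at $z=1$ and is the unique trajectory with the given data.

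If $y\equiv0$, then $x(0,t)=0$ for $t\ge\tau^-$, and observability gives $\xi(\tau^-)=0$. So $\Psi$ is injective. Both $\Psi\mathcal H$ and $\mathfrak B$ restrict onto $L^2(0,\hat\tau)$ with kernels of dimension $n$, so they are equal. Lemma 1(a) yields the HOCF.

**Necessity.** Theorem 1 gives $\mu^\pm\in L^1$. By Step 1, the generator $\mathcal A$ generates a group, so

$$|s|\,\|X\|\le C\|(s-\mathcal A)X\|\qquad\text{for real $s$ with $|s|$ large.}\tag{16}$$

Write the PDE as $\partial_zx+\Sigma\partial_tx=Ax$, and let $\Phi'=A\Phi$ with $\Phi(0)=\mathrm{id}$. Let $\mathcal D$ consist of the functions $x=\Phi v$, $v\in H^1(0,1)^2$, that satisfy the boundary condition at $z=1$. Put $\mathcal A_0x=-\Sigma^{-1}\Phi v'$.

By (T1), each $(x,\xi)\in D(\mathcal A)$ has $x\in\mathcal D$ and $\mathcal A(x,\xi)=(\mathcal A_0x,b)$ for some $b\in\mathbb R^n$. By (T2) and closedness, $\mathcal A(x,0)=(\mathcal A_0x,0)$ for every $x\in\mathcal D$ with $x(0)=0$. Hence $\mathcal A$ is determined by the subspace $\Lambda$ of the tuples $(x^-(0),\xi,x^+(0),b)$ that occur.

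Suppose that $(0,0,1,b)\in\Lambda$. With a smooth cutoff satisfying $\chi(0)=1$ and $\chi(1)=0$, put

$$X_s=\big(\chi(z)e^{-s\sigma^+(0)z}\,\Phi(z)e_2,\ 0\big)\in D(\mathcal A).$$

The vector $(\mathrm{id}-\sigma^+(0)\Sigma^{-1})\Phi e_2$ is continuous and vanishes at $z=0$. Therefore $\|(s-\mathcal A)X_s\|=o(\sqrt s)$ as $s\to+\infty$, whereas $s\|X_s\|\asymp\sqrt s$. This contradicts (16). Also, $(0,0,0,b)\in\Lambda$ implies $b=0$.

On $\Lambda$, the pair $(x^+(0),b)$ is thus a linear function of $(x^-(0),\xi)$. So $\mathcal A$ is a restriction of the generator of a system (5), (6), and two nested generators coincide.

If $q_0=0$, then $(1,0,0,\boldsymbol g)\in\Lambda$. The functions $\chi e^{s\sigma^-(0)z}\Phi e_1$ with $s\to-\infty$ then contradict (16) in the same way. Finally, an unobservable $\xi\ne0$ would give the trajectory $(0,e^{\mathbf Ft}\xi)$ with zero output, contrary to Lemma 1(a). ∎

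### E. Sharpness

Both constructions use chirps $\chi(t)\cos(\lambda t^2)$ with $\chi\in C_c^\infty$. As $\lambda\to\infty$, their $L^1$ norm tends to $\frac2\pi\|\chi\|_{L^1}$, while their Fourier transform tends to zero uniformly by van der Corput's lemma.

*Proof of Theorem 3(a).* Let $h=\sum_{j\ge1}h_j$, where $h_j$ is an even chirp supported in $2-2^{-j}<|t|<2-2^{-j-1}$. Choose it with $\|h_j\|_{L^1}\ge1$ and with Fourier transform bounded by $2^{-j-1}$.

On $L^2(\mathbb R/4\mathbb Z)$, the operator $Qu=u+\sum_jh_j*u$ is self-adjoint, commutes with shifts, and satisfies $\frac12\le Q\le\frac32$. The operator on the left of (13) is its compression to $(0,r)$. So (13), with $q_1=1$, has unique continuous solutions for $r<2$, and $k^+(r,\tau)=k^-(r,r-\tau)$ because $h$ is even.

Following Krein, put $\nu(r)=-k^-(r,r)$. Differentiating the first equation of (13) in $r$ and comparing with the second gives $\partial_rk^-=-\nu k^+$. Together with the symmetry, this is (9). Hence $k^\pm$ and $h$ are the kernels and the accelerant of (5) with $\mu^\pm(z)=2\nu(2-2z)$.

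If $\nu$ were integrable, (10) and (12) would give $|h|\le|\nu|+G^+*|h|$ on $(0,2)$ with $G^+\in L^1$. An exponential weight that makes $\|G^+\|_{L^1}\le1/2$ would then give $h\in L^1$, which is false. So $\mu^\pm\notin L^1$.

Identify $x^\mp(z)$ with the value at $\mp(1-z)$ of a function on $I=(-1,1)$. Let $U_z$ and $P_z$ be the compressions of $U$ and $P$ to $I_z$. By (8) and (14), both $U_z^*$ and $U_zP_z$ are the identity plus an integral operator with kernel supported in $|t'|>|t|$. The same holds for $U_zP_zU_z^*$, which is self-adjoint and hence equals the identity. Thus $\frac23\le U_z^*U_z\le2$ for all $z>0$, and $U$ is an isomorphism of $L^2(I)$ onto $L^2(0,1)^2$.

Take $\mathcal E=L^2(1,3)$ and define

$$\mathcal Ty=\big(U(y|_I),\ (Q^{-1}y)|_{(1,3)}\big),\qquad y\in L^2(\mathbb R/4\mathbb Z).$$

The operator $\mathcal TQ$ is block triangular with invertible diagonal blocks, so $\mathcal T$ is an isomorphism. The trajectories $t\mapsto\mathcal Ty(t+\bullet)$ with output $y$ define a system satisfying (T1).

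If $x$ vanishes for $z\le z_0$, Lemma 2(c) gives $(x,0)=\mathcal TQu$ with $u$ supported in $\bar I_{z_0}$. For $0\le t<z_0$, its trajectory is $(UPu(t+\bullet),0)$, which vanishes for $z<z_0-t$. Solutions of (5) that vanish near $z=0$ are determined by their initial values, so (T2) follows by iteration.

The outputs are exactly the $4$-periodic functions. By Lemma 1(a), the system has the HOCF with $N=0$, $L=4$ and $\alpha=-\delta_0$. ∎

*Proof of Theorem 3(b).* Let $\mu^-=0$ and $\mu^+=\sum_{j\ge1}\mu_j$, where $\mu_j$ is a chirp supported in $(2^{-j-1},2^{-j})$. Choose it with $|\mu_j|\le2^j/j$, with $\|\mu_j\|_{L^1}\ge1/(8j)$, and with Fourier transform bounded by $2^{-j-1}$. Extend $x^-$ by zero and put, for $0<z<1$,

$$
\begin{aligned}
y(1-z)&=x^+(z)+\int_z^1\mu^+(\zeta)\,x^-(2\zeta-z)\,d\zeta,\\
y(1+z)&=x^-(z)+\sum_j\int\mu_j(\zeta)\,x^-(2\zeta+z)\,d\zeta.
\end{aligned}
$$

The first integral operator is Hilbert–Schmidt, since $\int_0^1z|\mu^+|^2dz<\infty$. The second has norm at most $1/2$ and commutes with the left shift. Hence $x\mapsto y$ is an isomorphism onto $L^2(0,2)$.

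Define the system by pulling back the left shift on $L^2(0,2)$. It has the HOCF with $N=0$, $L=2$ and $\alpha=0$. The component $x^-$ is transported with zero inflow, and the first formula is the equation for $x^+$ integrated along its characteristic. This gives (T1).

If $x$ vanishes for $z\le z_0$, then $y(1+t)=\int_0^1\mu^+(\zeta)x^-(2\zeta+t)\,d\zeta$ for $|t|<z_0$. The first formula then shows that the trajectory vanishes for $z<z_0-t$, and (T2) follows as before. ∎

## V. Example

Consider a string with impedance $Z$, velocity $v$ and force $f$:

$$Z\partial_tv=\partial_zf,\qquad\partial_tf=Z\partial_zv,\qquad f(0,t)=f(1,t)=0,\qquad y(t)=v(1,t),\tag{17}$$

where $Z(1)=1$. In the coordinates $x^\mp=Z^{1/2}v\pm Z^{-1/2}f$, its energy-conserving group is a terminated line with $\mathcal E=\{0\}$, $\sigma^\pm=q_1=1$ and $\mu^\pm=\mu:=Z'/(2Z)$.

The unloaded heavy chain, written in travel time, is the case $Z=z$. Since $\mu=1/(2z)$, Theorem 2 shows that it has no HOCF of any order or length. The following class separates the existence of a HOCF from two related properties.

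An *output injection* is understood as a well-posed linear system with the given semigroup and output map for which unit feedback is admissible [16]. Closing the loop gives the error system of a Luenberger observer. It multiplies every $\hat y$ by one function $W$, where $W$ and $1/W$ are bounded and analytic on a right half-plane.

**Proposition 1.** Let $\mu\in C^1((0,1])$ satisfy $\kappa:=\sup|z\mu|<1/2$ and $\sup|z^2\mu'|<\infty$. Then the following hold for (17).

(a) The observability map $X\mapsto y|_{(0,2)}$ is an isomorphism onto $L^2(0,2)$.

(b) An output injection with nilpotent error semigroup exists if and only if $\log Z$ is bounded.

(c) A HOCF exists if and only if $\log Z$ has bounded variation.

Part (c) is Theorem 2. Parts (a) and (b) are proved below.

### A. Characteristic function

The assumptions give

$$(\zeta/z)^{2\kappa}\le Z(\zeta)/Z(z)\le(z/\zeta)^{2\kappa}\qquad(\zeta\le z),\tag{18}$$

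so $Z^{\pm1}\in L^1$. Let $V_1'=sV_2/Z$ and $V_2'=sZV_1$, with $V(0)=(1,0)$. Put

$$\phi^\mp=Z^{1/2}V_1\pm Z^{-1/2}V_2,\qquad E(s)=\phi^-(1,s),\qquad D(s)=V_2(1,s).$$

Then $\phi^+(1,s)=E(-s)$. Integrating $(V_2\hat v-V_1\hat f)'$ gives, for the initial state $X=(v_0,f_0)$,

$$\hat y=B_X/D,\qquad B_X(s)=\int_0^1\big(ZV_1v_0-Z^{-1}V_2f_0\big)\,dz.$$

De Branges' theorem for the Hamiltonian $\operatorname{diag}(Z,1/Z)$ [17, Ch. 4] states that $X\mapsto B_X$ is an isomorphism of the complexified state space onto

$$\mathcal B(E)=\{B\text{ entire}:\ B(\pm s)/E(s)\in\mathbb H^2\}=E\cdot(\mathbb H^2\ominus\Theta\mathbb H^2),\qquad\Theta(s)=\frac{E(-s)}{E(s)}.$$

The required estimates are

$$|E(s)|^2\asymp e^{2\operatorname{Re}s}\,Z\Big(\frac1{1+|s|}\Big)\quad(\operatorname{Re}s\ge0),\qquad|D|\asymp|E|\quad(\operatorname{Re}s\ge3).\tag{19}$$

To prove them, note that $|\phi^-|^2-|\phi^+|^2$ vanishes at $z=0$ and has derivative $2\operatorname{Re}s\,(|\phi^-|^2+|\phi^+|^2)\ge0$. So $\phi^-\ne0$, and $R=\phi^+/\phi^-$ satisfies

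$$|R|\le1,\qquad R'=-2sR+\mu(1-R^2),\qquad(\log\phi^-)'=s+\mu R.$$

Let $|s|\ge1$ and $z_s=(1-2\kappa)/(4|s|)$, and put $m=\max_{[0,z_s]}|V_1|$. On $[0,z_s]$, (18) gives $|V_2|\le mZ/4$ and $|V_1-1|\le m/16$. Hence $|Z^{-1/2}\phi^--1|\le1/3$ at $z_s$. Furthermore,

$$\int_{z_s}^1\mu R\,dz=\frac1{2s}\int_{z_s}^1\mu\big(\mu(1-R^2)-R'\big)\,dz,$$

which is $O(1/(|s|z_s))=O(1)$ after an integration by parts. This proves the first estimate, since the range $|s|\le1$ is compact.

For $\operatorname{Re}s\ge3$, integrating the equation for $R$ over $[1/2,1]$ gives $|R(1)|\le e^{-3}+1/3$. The second estimate follows from $2D=E\,(1-R(1))$.

### B. Observability coordinates

Part (a) follows by the Toeplitz method of [18]. By (18) and (19), the function $E_0=e^{-s}E$ and its reciprocal grow at most like $|s|^\kappa$ on the right half-plane. So $E_0$ is outer.

On any interval of the imaginary axis, the averages of $|E_0|^{\pm2}$ are bounded by a constant times their values at the endpoint of largest modulus, because $2\kappa<1$. Thus $|E_0|^2$ is a Muckenhoupt $A_2$ weight. For such an outer function, the Toeplitz operator with symbol $E_0/\bar E_0=\bar\Theta e^{-2s}$ is invertible (the Devinatz–Widom theorem, see [18]).

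The space $\mathbb H^2\ominus\Theta\mathbb H^2$ is the kernel of the Toeplitz operator with symbol $\bar\Theta$. It is therefore a complement of $e^{-2s}\mathbb H^2$ in $\mathbb H^2$. In the time domain, the functions with transforms $B_X/E$ thus restrict isomorphically onto $L^2(0,2)$. By (19), multiplication by $E/D$ is a causal automorphism of $L^2(0,2)$. This proves (a).

### C. Finite-time observers

Suppose that an injection makes the error semigroup nilpotent. Then every $WB_X/D$ is entire of exponential type. The $B_X$ have no common zero, so $W/D$ is entire. It is of exponential type, being a quotient of such functions.

The function $W/D$ has no zeros. Indeed, the resolvent of the error system is entire, so a zero would make its output operator vanish. Hence $W/D=be^{\beta s}$ with real $b\ne0$ and $\beta$. It follows that $|D|\asymp1$ on a vertical line far to the right, and (19) gives $Z\asymp1$.

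Conversely, let $Z\asymp1$ and put $W=e^{-s}D$. By (19), $W^{\pm1}$ is bounded for $\operatorname{Re}s\ge3$ and $\mathcal B(E)=\mathcal B(e^s)$. So $W\hat y=e^{-s}B_X$ ranges over the Laplace transforms of $L^2(0,2)$.

Let $\mathbb F$ be the causal operator with transfer function $1-1/W$. For $u\in L^2(0,t)$ with $t\le2$, the function $u-\mathbb Fu$ is the output of a state $X_u$ that depends boundedly on $u$. Define the state reached under $u$ as $-S(t)X_u$. Its output is $(\mathbb Fu)(t+\bullet)$. Since $\Psi$ is injective, this defines by concatenation a well-posed system with input–output map $\mathbb F$.

Under unit feedback, the output map remains injective and all outputs vanish for $t>2$. The error semigroup therefore vanishes at $t=2$, which proves (b). ∎

For $Z=z^\varepsilon$ with $0<\varepsilon<1$, the observability coordinates exist on the whole state space, yet there is neither a HOCF nor a finite-time Luenberger observer. For $Z=\exp(\frac12\sin\log z)$, such an observer exists, but there is still no HOCF.

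## VI. Conclusion

For a reflecting measured boundary and finite-dimensional boundary dynamics, the system class of [8] is maximal once continuity of the couplings at $z=0$ is replaced by integrability. Beyond that threshold, a HOCF requires infinite-dimensional boundary dynamics and at least twice the round-trip length, and this length can be attained. Interior singularities, several outputs, and a full characterization for $q_1=0$ are not treated here.
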